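# Which Centers Can the Vectorial Kernel Orthogonal Greedy Algorithm Select?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which sequences of centers the vectorial kernel orthogonal greedy algorithm (VKOGA) can produce as the target $\boldsymbol f:\Omega\subset\mathbb R^d\to\mathbb R^q$ varies. For the standard $C^2$ kernels the answer changes at $q=d+1$. If $q>d$, every finite or infinite sequence of distinct points is selected for some target in the native space. If $q\le d$, there are explicit forbidden patterns and the selectable sequences are nowhere dense. The same threshold governs exact recovery of kernel expansions, and it decides whether the centers can certify that a target lies outside the native space. For the Gaussian kernel on an interval we show that no infinite sequence is selectable when $q=1$: for every target in the native space, after finitely many steps either the residual vanishes or the gain has no maximizer. For every $q$, the latter happens on an open dense set of targets.

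**Keywords** greedy approximation, kernel methods, vector approximation, f/P-Greedy, Hermite interpolation, Poincaré inequality

Greedy kernel methods build a sparse interpolant by adding one center at a time, and their stability depends on where the centers go. For the target-independent P-Greedy rule and for stabilized rules this is well studied [8, 12]. Much less is known for the f/P-Greedy rule [4] and its vectorial form, the VKOGA of Wirtz and Haasdonk [14], which maximizes the decrease of the native space error in each step. The available theory mainly concerns error bounds [13, 14].

Three observations in [14] concern the centers themselves. The gain function has directional Hermite limits at the centers already chosen, and such a limit might exceed all its values. The true centers of a kernel expansion are generally not found in experiments. Finally, an accumulation of centers is proposed as an indicator for targets outside the native space. All three lead to a question which, to our knowledge, has not been asked: *which sequences of centers can occur at all?*

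The closest results are the following. For finite dictionaries the scalar rule is known as orthogonal least squares. Soussen, Gribonval, Idier and Herzet [9, Lemma 3] show that, under a linear independence condition, it reaches every subset for a suitable target. We use their idea of rapidly decreasing coefficients. For continuous dictionaries, Elvira, Gribonval, Soussen and Herzet [2, Example 1] note that first-order optimality keeps the first greedy step away from the centers of a sum of two Gaussians. Wenzel, Santin and Haasdonk [12, §3] give one target for a Matérn kernel whose second f/P-Greedy step has no maximizer. Qian [6, 7] secures maximizers by admitting repeated centers, which stand for derivatives of the kernel.

In this work we show that the reachability of [9] survives the passage to a smooth continuous dictionary exactly if there are more outputs than inputs, and that it then extends to infinite sequences. We also show that, for the Gaussian kernel on an interval, the failure seen in [12] occurs for *every* scalar target in the native space that is not a finite kernel expansion.

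Section 1 fixes the notation. Section 2 establishes the threshold $q=d+1$ in all dimensions, and Section 3 treats the breakdown on intervals. We discuss finite training sets in Section 4 and conclude in Section 5.

## 1 Preliminaries

### 1.1 Kernels and Hermite spaces

Bold letters denote quantities with values in $\mathbb R^q$, and $|\cdot|$ is the Euclidean norm. Let $\Omega\subset\mathbb R^d$ be the closure of a nonempty bounded open set. Let $K\in C^2(\mathbb R^d\times\mathbb R^d)$ be symmetric and positive definite with $K(x,x)=1$. We write $K_x:=K(x,\cdot)$ and $\partial_vK_x:=v^T\nabla_1K(x,\cdot)$.

The native space $\mathcal H$, with norm $\|\cdot\|$, is the closed span of $\{K_x\mid x\in\Omega\}$ in the reproducing kernel Hilbert space of $K$. The map $x\mapsto K_x$ is continuously differentiable in norm [10, Lemma 4.34], so $\partial_vK_x\in\mathcal H$ for $x\in\Omega$. Throughout we assume:

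**(H)** For distinct $x_1,\dots,x_n$, the $n(d+1)$ functions $K_{x_j}$, $\partial_{e_i}K_{x_j}$ are linearly independent.

This holds for every translation invariant $C^2$ kernel with a spectral density, because a nontrivial exponential polynomial vanishes only on a null set. Gaussians, inverse multiquadrics, and the Matérn and Wendland kernels of class $C^2$ are included.

**Definition 1 (Newton basis and Hermite spaces)** For distinct $x_1,x_2,\ldots\in\Omega$ let $X_m:=\{x_1,\dots,x_m\}$ and $V_m:=\operatorname{span}\{K_x\mid x\in X_m\}$. Let $Q_m$ be the orthogonal projection onto $V_m^\perp$, with $Q_0$ the identity. The power function, the Newton basis [5] and the *Hermite space* at $x_m$ are

$$P_m(x):=\|Q_mK_x\|,\qquad N_m:=\frac{Q_{m-1}K_{x_m}}{P_{m-1}(x_m)},\qquad T_m:=\{Q_m\partial_vK_{x_m}\mid v\in\mathbb R^d\}.$$

We write $P_X$ for the power function of a general finite set $X$.

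The $N_m$ are orthonormal $C^2$ functions. The function $P_m\le1$ is Lipschitz on $\Omega$, and

$$P_{m-1}^2=P_m^2+N_m^2,\qquad N_m(x_m)>0,\qquad N_m(x_j)=0\quad(j<m).\tag{1}$$

The unit vectors of the $d$-dimensional space $T_m$ are the directional limits found in [14, Theorem 1]. We need that result in the following form.

**Lemma 1 (Behaviour near a center)** *For $1\le j\le m$ we have*

$$Q_mK_{x_j+v}=Q_m\partial_vK_{x_j}+o(|v|),\qquad v\to0.\tag{2}$$

*Moreover, $P_m\ge\kappa_m\operatorname{dist}(\cdot,X_m)$ on $\Omega$ for some $\kappa_m>0$.*

*Proof.* Equation (2) follows from $Q_mK_{x_j}=0$. By (H) the map $v\mapsto Q_m\partial_vK_{x_j}$ is injective, which gives the lower bound near $X_m$. Elsewhere $P_m$ is continuous and positive, and $\Omega$ is compact. □

### 1.2 Runs of the algorithm

We state the algorithm in its pointwise form [14, Proposition 2], which makes sense for arbitrary functions.

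**Algorithm 1 (VKOGA)** Let $\boldsymbol f:\Omega\to\mathbb R^q$ and $\boldsymbol r_0:=\boldsymbol f$. While $\boldsymbol r_{m-1}\ne0$, choose any maximizer $x_m\in\Omega\setminus X_{m-1}$ of the gain function $G_{m-1}:=|\boldsymbol r_{m-1}|^2/P_{m-1}^2$ and set

$$\boldsymbol c_m:=\frac{\boldsymbol r_{m-1}(x_m)}{P_{m-1}(x_m)},\qquad \boldsymbol r_m:=\boldsymbol r_{m-1}-\boldsymbol c_mN_m.\tag{3}$$

We use (3) also for points that are not chosen greedily. If $\boldsymbol f\in\mathcal H^q$, then $\boldsymbol r_m=Q_m\boldsymbol f$ and $\boldsymbol c_m=\langle\boldsymbol f,N_m\rangle$ componentwise, so that

$$\sum_m|\boldsymbol c_m|^2\le\|\boldsymbol f\|^2,\qquad|\boldsymbol r_m|\le\|\boldsymbol r_m\|P_m.\tag{4}$$

**Definition 2 (Runs)** A finite or infinite sequence of distinct points of $\Omega$ is a *run* of $\boldsymbol f$ if Algorithm 1 can select it, that is, if for each of its indices

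$$\boldsymbol c_m\ne0\qquad\text{and}\qquad|\boldsymbol r_{m-1}|\le|\boldsymbol c_m|P_{m-1}\ \text{ on }\Omega.\tag{5}$$

We then put $\boldsymbol u_m:=\boldsymbol c_m/|\boldsymbol c_m|$. A run of length $n$ *terminates* if $\boldsymbol r_n=0$. It *breaks down* if $G_n$ has no maximizer in $\Omega\setminus X_n$.

Our main tool for checking (5) is the following identity, which is immediate from (1) and (3):

$$|\boldsymbol c_m|^2P_{m-1}^2-|\boldsymbol r_{m-1}|^2=|\boldsymbol c_m|^2P_m^2-|\boldsymbol r_m|^2-2N_m\,\boldsymbol c_m\cdot\boldsymbol r_m.\tag{6}$$

## 2 Selectable sequences

For $\boldsymbol f\in\mathcal H^q$, only the last term of (6) can be of first order near $x_m$. At an interior maximizer, $\boldsymbol c_m$ must therefore be orthogonal to the $d$ partial derivatives of $\boldsymbol r_m$ at $x_m$. This is a relative of the Hermite conditions for optimal rational approximation [3]. It turns out to be the only obstacle, and $d+1$ outputs leave enough room to avoid it.

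### 2.1 More outputs than inputs

**Theorem 1 (Every sequence is selectable)** *Let $q>d$ and let $(x_m)$ be a finite or infinite sequence of distinct points of $\Omega$. There are numbers $\varepsilon_m>0$ with the following property. Whenever $0<a_{m+1}\le\varepsilon_ma_m$ for all $m$, there are unit vectors $\boldsymbol u_m$ such that $(x_m)$ is a run of*

$$\boldsymbol f=\sum_ma_m\boldsymbol u_mN_m\in\mathcal H^q,$$

*with a unique maximizer in each step. The target has an absolutely summable kernel expansion, so it lies in one of the classes $\mathcal H^q_M$ of [14].*

*Proof.* Let $B\supset\Omega$ be a closed ball. Let $B_k$ bound both $\|N_k\|_{C^2(B)}$ and the $\ell^1$-norm of the coefficients of $N_k$ in the basis of translates.

Suppose that $\rho\in C^2(B)$ vanishes on $X_m$ and that $\nabla\rho(x_m)=0$. By (1), the product $N_m\rho$ and its gradient vanish on $X_m$. Taylor's formula and Lemma 1 give a constant $C_m>0$, independent of $\rho$, with

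$$|N_m\rho|\le C_m\|\rho\|_{C^2(B)}P_m^2\quad\text{on }\Omega.\tag{7}$$

Put $\varepsilon_m:=\min\{1/2,\,(8B_{m+1}\max_{i\le m}C_i)^{-1}\}$. For $k>m$ we have $a_k\le\varepsilon_{k-1}2^{m+1-k}a_m$, and hence

$$C_m\sum_{k>m}a_kB_k\le\frac{a_m}4,\qquad\sum_{k>m}a_k^2\le\frac{a_m^2}3.\tag{8}$$

Next we find unit vectors satisfying

$$\sum_{k>m}a_k(\boldsymbol u_m\cdot\boldsymbol u_k)\nabla N_k(x_m)=0\qquad\text{for all }m.\tag{9}$$

For a sequence of length $n$, choose $\boldsymbol u_n$ arbitrarily and proceed backwards. Given the later vectors, (9) consists of $d<q$ homogeneous linear equations for $\boldsymbol u_m$, so it has a solution of length one. For an infinite sequence, do this for every $n$ and take a diagonal subsequence along which each $\boldsymbol u_m$ converges. By (8) and dominated convergence, the limits satisfy (9).

By (8), the series for $\boldsymbol f$ converges in $\mathcal H^q$ and in $C^2(B)$, and its kernel expansion is absolutely summable. We have $\boldsymbol c_m=a_m\boldsymbol u_m$ and $\boldsymbol r_m=\sum_{k>m}\boldsymbol c_kN_k$. By (9), we may apply (7) to $\rho=\boldsymbol u_m\cdot\boldsymbol r_m$. Inserting this, (4) and (8) into (6) yields

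$$a_m^2P_{m-1}^2-|\boldsymbol r_{m-1}|^2\ge\Big(1-\frac13-\frac12\Big)a_m^2P_m^2=\frac16a_m^2P_m^2.\tag{10}$$

Thus $G_{m-1}<a_m^2=G_{m-1}(x_m)$ on $\Omega\setminus X_m$. □

The margin in (10) shows that each finite interior pattern is approximately selected by an open set of targets.

**Corollary 1 (Stability)** *Let $x_1,\dots,x_n$ be interior points, let $\boldsymbol f$ be as in Theorem 1, and let $\boldsymbol f^l\to\boldsymbol f$ in $\mathcal H^q$. For large $l$, Algorithm 1 performs $n$ steps on $\boldsymbol f^l$, and the selected centers converge to $x_1,\dots,x_n$.*

*Proof.* Suppose $x_j^l\to x_j$ for $j<m$, and let $G^l$ be the next gain function. Consider admissible points $z^l\to z\ne x_m$. If $z\notin X_{m-1}$, then $G^l(z^l)\to G_{m-1}(z)<a_m^2$.

If $z=x_j$, pass to a subsequence with $(z^l-x_j^l)/|z^l-x_j^l|\to v$. Then $(K_{z^l}-K_{x_j^l})/|z^l-x_j^l|\to\partial_vK_{x_j}$, so $G^l(z^l)\to\lim_{h\downarrow0}G_{m-1}(x_j+hv)$. This limit is smaller than $a_m^2$ by (10), (2) and (H).

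Since $G^l(x_m)\to a_m^2$, the supremum of $G^l$ is eventually attained, and only within any prescribed neighborhood of $x_m$. Induction on $m$ finishes the proof. □

### 2.2 A growth estimate for the gain

We now make the first-order condition quantitative. No regularity of the target is needed.

**Lemma 2 (Hermite inequality)** *Let $x_1,\dots,x_n$ be a run of $\boldsymbol f:\Omega\to\mathbb R^q$, and let $|\boldsymbol r_n|\le AP_n$ on $\Omega$. If $j<n$ and $x_j$ is an interior point, then*

$$\Big|\sum_{k=j+1}^n(\boldsymbol u_j\cdot\boldsymbol c_k)\langle N_k,D\rangle\Big|\le A\|Q_nD\|\qquad\forall\,D\in T_j.\tag{11}$$

*If the run has a further point $x_{n+1}$, one can take $A=|\boldsymbol c_{n+1}|$.*

*Proof.* Let $D=Q_j\partial_vK_{x_j}$ and $x=x_j+hv$ with $h\downarrow0$. By (5) and (6),

$$2N_j(x)\,\boldsymbol c_j\cdot\boldsymbol r_j(x)\le|\boldsymbol c_j|^2P_j(x)^2=O(h^2).$$

Since $N_j(x_j)>0$, we obtain $\limsup_{h\downarrow0}\boldsymbol u_j\cdot\boldsymbol r_j(x)/h\le0$. Now $\boldsymbol r_j=\sum_{k=j+1}^n\boldsymbol c_kN_k+\boldsymbol r_n$, and (2) gives

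$$N_k(x)=h\langle N_k,D\rangle+o(h),\qquad|\boldsymbol r_n(x)|\le Ah\|Q_nD\|+o(h).$$

This proves (11) without the absolute value. Replacing $v$ by $-v$ gives the other sign. The last statement is (5). □

For $n>q$ define

$$\Delta_n^2:=\sum_{n-q\le j<k\le n}\operatorname{dist}(N_k,T_j)^2.$$

This number depends only on the points. It is small if the last $q$ steps nearly add first derivatives at the preceding centers.

**Proposition 1 (Growth of the gain)** *Let $n>q$ and let $x_1,\dots,x_{n+1}$ be a run of $\boldsymbol f:\Omega\to\mathbb R^q$ in which $x_{n-q},\dots,x_{n-1}$ are interior points. Then*

$$\Delta_n^2\,|\boldsymbol c_{n+1}|^2\ge\frac{q+1}{2q}\,(1-\Delta_n^2)\min_{n-q<k\le n}|\boldsymbol c_k|^2.\tag{12}$$

*Proof.* Put $S:=\sum_{n-q\le j<k\le n}(\boldsymbol u_j\cdot\boldsymbol c_k)^2$. For one such pair write $N_k=D+E$ with $D\in T_j$ and $\|E\|=\operatorname{dist}(N_k,T_j)$. Then $Q_nD=-Q_nE$ and

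$$\boldsymbol u_j\cdot\boldsymbol c_k=\sum_{l=j+1}^n(\boldsymbol u_j\cdot\boldsymbol c_l)\langle N_l,D+E\rangle.$$

Lemma 2 and the inequalities of Cauchy–Schwarz and Bessel give

$$|\boldsymbol u_j\cdot\boldsymbol c_k|\le|\boldsymbol c_{n+1}|\,\|Q_nE\|+\sum_{l=j+1}^n|\boldsymbol u_j\cdot\boldsymbol c_l|\,|\langle N_l,E\rangle|\le\big(|\boldsymbol c_{n+1}|^2+S\big)^{1/2}\|E\|.$$

Squaring and summing over all pairs yields $(1-\Delta_n^2)S\le\Delta_n^2|\boldsymbol c_{n+1}|^2$.

For a lower bound on $S$ we use Welch's argument [11]. The Gram matrix of $\boldsymbol u_{n-q},\dots,\boldsymbol u_n$ has trace $q+1$ and rank at most $q$. Its squared Frobenius norm is thus at least $(q+1)^2/q$, which means $\sum_{j<k}(\boldsymbol u_j\cdot\boldsymbol u_k)^2\ge(q+1)/(2q)$. This proves (12) for $\Delta_n<1$, and the other case is trivial. □

### 2.3 At most as many outputs as inputs

If $q\le d$, a small simplex of centers makes $\Delta_n$ small. The next gain must then be large, and no distant point can supply it.

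**Theorem 2 (Forbidden patterns)** *Let $q\le d$, and let $x_1,\dots,x_j,y\in\Omega$ be distinct, with $x_j$ an interior point. For all sufficiently small $h>0$, the tuple*

$$(x_1,\dots,x_j,\ x_j+he_1,\dots,x_j+he_q,\ y)$$

*has a neighborhood that contains no run of any function $\boldsymbol f:\Omega\to\mathbb R^q$. In particular, the infinite runs of all such functions together form a nowhere dense subset of $\Omega^{\mathbb N}$ in the product topology.*

*Proof.* Put $n:=j+q$. In any run, (1), (3) and (5) give $|\boldsymbol r_k|\le2|\boldsymbol c_k|P_{k-1}$. Evaluating at $x_{k+1}$, we get

$$|\boldsymbol c_{k+1}|\le\lambda_k|\boldsymbol c_k|,\qquad\lambda_k:=\frac{2P_{k-1}(x_{k+1})}{P_k(x_{k+1})}\ge2.$$

Hence $|\boldsymbol c_{n+1}|\le\Lambda_n\min_{j<k\le n}|\boldsymbol c_k|$ with $\Lambda_n:=\lambda_{j+1}\cdots\lambda_n$. By (12), every run of length $n+1$ with interior $x_j,\dots,x_{n-1}$ satisfies

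$$\Delta_n^2\,(1+2\Lambda_n^2)\ge1.\tag{13}$$

By (H), the left-hand side is continuous on tuples of distinct points. It therefore suffices to show that it tends to zero along the given tuples.

For $1\le i\le q$, the space $V_{j+i}$ is spanned by $V_j$ and the quotients $(K_{x_j+he_l}-K_{x_j})/h$ with $l\le i$. These converge to $\partial_{e_l}K_{x_j}$, and by (H) the Gram–Schmidt process is continuous at the limit. Consequently, for $j<k\le n$, the function $N_k$ converges to an element of $T_j$, and $P_{k-1}(x_k)/h$ has a positive limit. The value $P_n(y)$ has a positive limit as well.

For $j<k<n$ we have $P_{k-1}(x_{k+1})\le P_j(x_{k+1})=O(h)$. Together with $P_{n-1}(y)\le1$, this shows that $\Lambda_n$ stays bounded.

For $j\le i<k\le n$ and a suitable fixed $v$ we have

$$N_k=Q_j\partial_vK_{x_j}+o(1)=Q_j\partial_vK_{x_i}+o(1).$$

Applying $Q_i$ gives $\operatorname{dist}(N_k,T_i)\to0$. Thus $\Delta_n\to0$, and (13) fails for small $h$.

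Finally, every nonempty open subset of $\Omega^{\mathbb N}$ contains all continuations of some tuple of distinct interior points. It therefore contains a nonempty open set of forbidden sequences. □

Call a finite set $X$ *recoverable* if some ordering of $X$ is a terminating run of some target. The target is then a kernel expansion on $X$ whose coefficients we are free to choose.

**Corollary 2 (Exact recovery)** *If $q>d$ or $n\le q$, every set of $n$ points is recoverable. If $q\le d$, $n>q$ and $K$ is real analytic, then Lebesgue almost no set of $n$ interior points is recoverable.*

*Proof.* For $q>d$ use Theorem 1. For $n\le q$ take $\boldsymbol f=\sum_k\boldsymbol c_kN_k$ with orthonormal $\boldsymbol c_k$. Then $|\boldsymbol r_{m-1}|^2=P_{m-1}^2-P_n^2$, so (5) holds.

In the remaining case consider a terminating run and let $n-q\le j<n$. By Lemma 2 with $A=0$, the function $g_j:=\sum_{k>j}(\boldsymbol u_j\cdot\boldsymbol c_k)N_k$ is orthogonal to $T_j$. Writing $g_j=\sum_{k>j}\alpha_kQ_jK_{x_k}$, we obtain

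$$\sum_{k=j+1}^n\alpha_kW_j(x_k)=0,\qquad W_j:=(Q_j\partial_{e_i}K_{x_j})_{i=1}^d.$$

The components of $W_j$ are linearly independent analytic functions that depend only on $x_1,\dots,x_j$. So the preimage under $W_j$ of a proper subspace of $\mathbb R^d$ is a null set. Since $n-j\le d$, Fubini's theorem shows that $W_j(x_{j+1}),\dots,W_j(x_n)$ are independent for almost every tuple.

For such tuples all $g_j$ vanish. Then $\boldsymbol c_{n-q},\dots,\boldsymbol c_n$ are $q+1$ nonzero orthogonal vectors in $\mathbb R^q$, which is impossible. As a set has finitely many orderings, the claim follows. □

**Remark 1** The experiments in [14, §4.2] use a Gaussian with $d=q=5$ and 20 random centers. Even with exact maximization over $\Omega$, almost surely no choice of coefficients would make these the first 20 selected points. With a sixth output there always is such a choice.

The threshold also decides whether the positions of the centers can prove that a target lies outside $\mathcal H^q$, in the spirit of the indicator proposed in [14, §4.1].

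**Theorem 3 (Certificates of non-membership)** *There is a continuous $\boldsymbol f:\Omega\to\mathbb R^q$ with an infinite run that is not a run of any element of $\mathcal H^q$ if and only if $q\le d$.*

*Proof.* Theorem 1 excludes $q>d$. For $q\le d$, start at an interior point $x_1$ and put $x_{m+1}:=x_m+h_mv_m$. Here $v_m$ cycles through $e_1,\dots,e_d$, and the $h_m>0$ are decreasing with $h_m\le2^{-m-1}\operatorname{dist}(x_1,\partial\Omega)$. The points are distinct and interior.

*Small steps exclude $\mathcal H^q$.* Fix $x_1,\dots,x_j$ and let $h_j\to0$. For $j\le l<j+q$, the quotients $(K_{x_{l+1}}-K_{x_l})/h_l$ converge to $\partial_{v_l}K_{x_j}$, uniformly in the later step sizes. These $q$ directions are independent. As in Theorem 2, there is $\eta_j>0$, depending only on $x_1,\dots,x_j$, such that $h_j\le\eta_j$ implies

$$\operatorname{dist}(N_k,T_j)^2\le\frac1{3q^2},\qquad j<k\le j+q.$$

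If $h_j\le\eta_j$ for all $j$, then $\Delta_n^2\le1/3$ for all $n>q$. For any target with this run, (12) gives $|\boldsymbol c_{n+1}|\ge\min_{n-q<k\le n}|\boldsymbol c_k|$. The $|\boldsymbol c_n|$ are thus bounded away from zero, and by (4) the target is not in $\mathcal H^q$.

*Small steps are selectable.* We construct scalar Lipschitz functions $F_n$ having the run $x_1,\dots,x_n$ with unique maximizers. Start with $F_1:=(1-|\cdot-x_1|)_+$.

Given $F_n$, with residuals $r_k$ and coefficients $c_k$, let $\sigma$ be the sign of $c_n$. By uniqueness and continuity there are $0<\alpha\le2^{-n}$ and a ball $U\subset\Omega$ around $x_n$, containing no other center, on which

$$|r_{k-1}|+\alpha<|c_k|P_{k-1}\quad(k<n),\qquad\sigma r_{n-1}>\alpha.$$

By Lemma 1, $A:=\sup|r_n|/P_n$ is finite. Choose $h_n$ so small that the earlier requirements hold, that $U$ contains the ball of radius $2h_n$ around $x_n$, and that $y:=x_{n+1}$ satisfies $\alpha/P_n(y)>2A$. For $0<\delta\le h_n/2$ put

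$$\tau:=(1-|\cdot-y|/\delta)_+,\qquad F_{n+1}:=F_n-\sigma\alpha\tau.$$

The values on $X_n$ are unchanged. By the choice of $U$, the first $n$ unique maximizers are unchanged too.

The next gain function is $\varphi^2$ with $\varphi:=(\alpha\tau-\sigma r_n)/P_n$. We have $\varphi(y)>A$ and $\varphi\ge-A$, while $\varphi\le A$ wherever $\tau=0$. Let $C$ be a Lipschitz constant of $(\alpha-\sigma r_n)/P_n$ on the ball of radius $h_n/2$ around $y$. Since $P_n\le1$,

$$\varphi(x)\le\varphi(y)+(C-\alpha/\delta)|x-y|\qquad\text{for }|x-y|\le\delta.$$

Hence $y$ is the unique maximizer if $\delta$ is small.

The $F_n$ converge uniformly to a continuous $F$. Each $c_k$ is constant from stage $k$ on, so (5) passes to the limit. We take $\boldsymbol f:=(F,0,\dots,0)$. □

## 3 Breakdown on an interval

In this section let $d=1$ and $\Omega=[0,L]$. For the Gaussian kernel we will see that every sufficiently late step is close to a Hermite step, wherever the points lie.

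### 3.1 Division by a linear factor

**Definition 3 (Poincaré kernels)** Let $w$ be an even probability density that is positive and continuous on an open interval, vanishes outside it, and satisfies $\int e^{s|\xi|}w(\xi)\,d\xi<\infty$ for some $s>0$. We call

$$K(x,y)=\int e^{i(x-y)\xi}\,w(\xi)\,d\xi$$

a *Poincaré kernel* if taking the primitive with mean zero defines a bounded operator $J$ on $L^2(w)$. The number $\|J\|^2$ is the Poincaré constant of $w$.

The main examples are the following.

- For the Gaussian $\exp(-(x-y)^2/\gamma^2)$, the orthonormal Hermite polynomials of $w$ satisfy $Jp_n=\gamma^{-1}\sqrt{2/(n+1)}\,p_{n+1}$. Thus $J$ is compact for every $\gamma>0$.
- For the sinc kernel, $w$ is constant on a bounded interval, and $J$ is again compact.
- For the inverse quadric $(1+(x-y)^2/\gamma^2)^{-1}$ we have $w=\frac\gamma2e^{-\gamma|\xi|}$. The density $\frac12e^{-|\xi|}$ satisfies the Poincaré inequality with constant 4 [1], so $\|J\|\le2/\gamma$.

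From now on let $K$ be a Poincaré kernel and put $E_t(\xi):=e^{it\xi}$. The native space on $\mathbb R$ consists of the real functions $F(t)=(E_t,\psi)_{L^2(w)}$, with $\|F\|=\|\psi\|_{L^2(w)}$. They vanish at infinity and extend holomorphically to the strip $|\operatorname{Im}t|<s/2$, where they are bounded by a fixed multiple of $\|F\|$. In particular, they are determined by their values on $\Omega$. So $\mathcal H$ is this whole space, and $K_y\in\mathcal H$ for all real $y$.

Dividing out a zero is the basic operation of adaptive Fourier decomposition in the Hardy space [6]. Here we need its norm. Let $\beta_m$ be the supremum of $\|F/(\cdot-z)\|$ over all $F$ with $\|F\|\le1$ that have at least $m$ zeros in $[0,4L]$, counted with multiplicity, and over all such zeros $z$.

**Lemma 3 (Division)** *We have $\beta_m\le\|J\|$, and $\beta_m\to0$ if $J$ is compact. For all distinct $x_1,\dots,x_{m+1}\in\Omega$,*

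$$P_{m+1}(x)\le\beta_{m+1}\,|x-x_{m+1}|\,P_m(x)\qquad\forall\,x\in\mathbb R.\tag{14}$$

*Proof.* Write $F(t)=(E_{t-z},\psi)$ with $\|\psi\|_{L^2(w)}=\|F\|$. The condition $F(z)=0$ says that $\psi$ is orthogonal to the constants. As $JE_t-E_t/(it)$ is constant for $t\ne0$,

$$\frac{F(t)}{t-z}=i\,(JE_{t-z},\psi)=i\,(E_{t-z},J^*\psi).$$

So the quotient lies in $\mathcal H$ and has the same norm as $J^*\psi$. This proves $\beta_m\le\|J\|$.

Let $J$ be compact, and let $\psi_m$ belong to admissible functions for $\beta_m$. Suppose that a subsequence converges weakly to $\psi$. The functions $t\mapsto(E_t,\psi_m)$ then converge pointwise and boundedly, hence locally uniformly, on the strip. They have at least $m$ zeros in $[-4L,4L]$, so their limit vanishes by Hurwitz's theorem, and $\psi=0$. Thus $\psi_m\to0$ weakly and $J^*\psi_m\to0$ in norm. This gives $\beta_m\to0$.

Finally, let $F$ vanish on $X_{m+1}$ with $\|F\|\le1$. Then $F/(\cdot-x_{m+1})$ vanishes on $X_m$, so it is bounded pointwise by $\beta_{m+1}P_m$. Taking the supremum of $|F(x)|$ over all such $F$ gives (14). □

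**Lemma 4 (Consecutive coefficients)** *Let $x_1,\dots,x_{m+2}$ be a run of $\boldsymbol f:\Omega\to\mathbb R^q$ with $0<x_m<L$. If $s_m:=L\beta_{m+1}<1$, then*

$$|\boldsymbol u_m\cdot\boldsymbol c_{m+1}|\le\frac{s_m}{\sqrt{1-s_m^2}}\,|\boldsymbol c_{m+2}|.\tag{15}$$

*Proof.* Let $D$ be a unit vector in the line $T_m$. By (2) and (14),

$$\|Q_{m+1}D\|=\lim_{x\to x_m}\frac{P_{m+1}(x)}{P_m(x)}\le s_m.$$

Hence $\langle N_{m+1},D\rangle^2\ge1-s_m^2$. Now apply Lemma 2 with $j=m$ and $n=m+1$. □

### 3.2 Non-existence of infinite runs

**Theorem 4 (Scalar breakdown)** *Let $J$ be compact, or let $L\|J\|\le1/\sqrt2$. Then no scalar $f\in\mathcal H$ has an infinite run. Unless $f$ is a finite combination of the $K_x$ with $x\in\Omega$, Algorithm 1 breaks down after finitely many steps, however ties are resolved.*

*Proof.* Suppose there is an infinite run. Its points are distinct, so at most two are endpoints. For all large $m$, the point $x_m$ is therefore interior, and $s_m\le1/\sqrt2$ by Lemma 3. Since $u_m=\pm1$, inequality (15) gives $|c_{m+2}|\ge|c_{m+1}|>0$ for all large $m$. This contradicts (4). □

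This covers the Gaussian and the sinc kernel for all shape parameters, and the inverse quadric for $\gamma\ge2\sqrt2L$. By Theorem 1, a second output makes every infinite sequence selectable. We now show that the targets which admit one are nevertheless exceptional. The idea is to add a small translate centered outside $\Omega$.

**Lemma 5 (An exterior point)** *Let $y:=3L$ and $\rho_m:=(1+4L\beta_m)/2$. Every set $X\subset\Omega$ of $m$ points satisfies $\max_\Omega P_X\le\rho_m^mP_X(y)$. For fixed $m$, the infimum of $P_X(y)$ over these sets is positive.*

*Proof.* Let $Z=\{z_1,\dots,z_m\}\subset[2L,4L]\setminus\{y\}$ consist of $m$ points. Take $F$ of norm one that vanishes on $Z$ and has $F(y)=P_Z(y)$. Multiply it successively by

$$\frac{t-x_j}{t-z_j}=1+\frac{z_j-x_j}{t-z_j},\qquad j=1,\dots,m.$$

Each step moves one zero within $[0,4L]$ and multiplies the norm by at most $1+4L\beta_m$. It multiplies the modulus at $y$ by at least 2, because $|y-x_j|\ge2L$ and $|y-z_j|\le L$. The final function vanishes on $X$, so

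$$P_Z(y)\le\rho_m^mP_X(y).$$

A fixed $Z$ gives the second claim. For the first, let $x\in\Omega\setminus X$ and $Z:=X+y-x$. Then $P_Z(y)=P_X(x)$ by translation invariance. □

**Theorem 5 (Generic vectorial breakdown)** *Let $J$ be compact and $q\ge1$. There is an open dense subset of $\mathcal H^q$ on which Algorithm 1 breaks down after finitely many steps, however ties are resolved.*

*Proof.* Let $y=3L$. The functions

$$\boldsymbol f_*=\boldsymbol bK_y+\sum_{i=1}^p\boldsymbol a_iK_{z_i},\qquad\boldsymbol b\ne0,\quad z_i\in\Omega,$$

are dense in $\mathcal H^q$. It suffices to prove breakdown in a neighborhood of each of them.

Put $M:=\sum_i|\boldsymbol a_i|$. Since $\rho_m\to1/2$, Lemmas 3 and 5 provide $m_0$ such that, for all $m\ge m_0$ and all choices of points,

$$s_m\le\frac16,\qquad M\max_\Omega P_m\le\frac{|\boldsymbol b|}{16}P_m(y).$$

For these $m$, (14) gives $P_{m+1}(y)\le P_m(y)/2$. With (1) we obtain

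$$|N_{m+1}(y)|\ge\tfrac12P_m(y)\ge|N_{m+2}(y)|.$$

Let $\delta>0$ be the infimum of $P_X(y)$ over all sets of $m_0+4$ points of $\Omega$, and let $\|\boldsymbol f-\boldsymbol f_*\|<\delta|\boldsymbol b|/16$. For any distinct $x_1,\dots,x_{m_0+5}$ and $m_0\le m\le m_0+4$, the coefficients of $\boldsymbol f$ satisfy

$$|\boldsymbol c_{m+1}-N_{m+1}(y)\boldsymbol b|\le M\max_\Omega P_m+\|\boldsymbol f-\boldsymbol f_*\|\le\tfrac14|N_{m+1}(y)\boldsymbol b|.\tag{16}$$

In particular $\boldsymbol c_{m_0+5}\ne0$ for every such tuple. Hence no run of length less than $m_0+5$ terminates.

Suppose there is a run of length $m_0+5$, and let $m_0<m\le m_0+3$. By (16), both $\boldsymbol c_m$ and $\boldsymbol c_{m+1}$ form an angle of at most $\arcsin\frac14$ with the line $\mathbb R\boldsymbol b$. Therefore $|\boldsymbol u_m\cdot\boldsymbol c_{m+1}|\ge\frac78|\boldsymbol c_{m+1}|$. Inequality (16) also gives $|\boldsymbol c_{m+2}|\le\frac53|\boldsymbol c_{m+1}|$.

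If $x_m$ were interior, (15) would imply $\frac78\le\frac15\cdot\frac53$, which is false. So $x_{m_0+1}$, $x_{m_0+2}$ and $x_{m_0+3}$ are three distinct endpoints of $\Omega$, a contradiction. □

### 3.3 Repeated centers

A breakdown can be repaired by adding the derivative of the kernel at an old center, as discussed in [14, §2.1]. Iterating this repair gives Qian's completed algorithm [6]. We show that derivatives of bounded order do not suffice.

For points $x_1,\dots,x_m\in\Omega$ with repetitions allowed, let $\omega_m:=\prod_{j\le m}(\cdot-x_j)$. Let $I_m\subset\mathcal H$ consist of the functions vanishing at these points with the respective multiplicities. Let $\ell_x^m\in I_m$ represent the functional $F\mapsto(F/\omega_m)(x)$ on $I_m$. It depends analytically on $x$, and it is nonzero because the functions $\xi^ke^{ix\xi}$ are linearly independent.

If $x$ is not a center, $\ell^m_x$ is a multiple of the projection of $K_x$ onto $I_m$. Thus $\langle f,\ell_x^m\rangle^2/\|\ell_x^m\|^2$ is the continuous extension of the gain function. The completed algorithm chooses a maximizer $x_{m+1}\in\Omega$, with maximal value $c_{m+1}^2$, and terminates if this value is zero.

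**Proposition 2 (Unbounded multiplicity)** *Under the assumptions of Theorem 4, for every scalar $f\in\mathcal H$ the completed algorithm either terminates or selects an endpoint infinitely often.*

*Proof.* The space $I_m$ is the orthogonal complement of $\ell_{x_m}^{m-1}$ in $I_{m-1}$. At $x=x_m$, the derivative of $\ell_x^{m-1}/\|\ell_x^{m-1}\|$ is therefore a positive multiple of the projection of $\partial_x\ell_x^{m-1}$ onto $I_m$. This projection equals $\ell_{x_m}^m$, since $(F/\omega_{m-1})'(x_m)=(F/\omega_m)(x_m)$ for $F\in I_m$. An interior maximizer with $c_m\ne0$ thus satisfies $\langle f,\ell_{x_m}^m\rangle=0$.

Projecting onto $I_{m+1}$ gives, for some $\lambda\in\mathbb R$, the orthogonal decomposition

$$\ell_{x_m}^m=\lambda\,\ell_{x_{m+1}}^m+(x_m-x_{m+1})\,\ell_{x_m}^{m+1}.$$

Division by $\cdot-x_{m+1}$ maps $I_{m+1}$ into $I_m$, whence $\|\ell_x^{m+1}\|\le\beta_{m+1}\|\ell_x^m\|$. For large $m$ we have $s_m\le1/\sqrt2$, so the second summand is no longer than the first. Their scalar products with $f$ cancel, and this forces $|c_{m+2}|\ge|c_{m+1}|$.

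If the algorithm does not terminate and only finitely many selections are endpoints, this holds for all large $m$. That contradicts Bessel's inequality for the orthogonal system $(\ell_{x_m}^{m-1})_m$. □

## 4 Computational aspects

Implementations maximize the gain over a finite training set, where a maximizer always exists. The breakdown then appears as a loss of stability at a *fixed* expansion size when the training set is refined.

**Corollary 3 (Collision under refinement)** *Let $\boldsymbol f$ be a target for which Theorem 4 or 5 asserts breakdown. There is $n\in\mathbb N$ with the following property. Let $\Xi_l\subset\Omega$ be finite sets with fill distance tending to zero, and let $x_1^l,\dots,x_n^l$ successively maximize the gain over $\Xi_l$. Then $\min_{i\ne j}|x_i^l-x_j^l|\to0$, and the condition number of their $n\times n$ kernel matrix tends to infinity.*

*Proof.* If $G_m$ has a maximum $g>0$, its maximizers are zeros of the analytic function $|\boldsymbol r_m|^2-gP_m^2$. This function tends to $-g$ at infinity, so it has finitely many zeros in $\Omega$. The runs of $\boldsymbol f$ thus form a finitely branching tree without an infinite branch. By König's lemma there is $n$ such that no run has length $n$.

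If the minimal distance does not tend to zero, a subsequence of the tuples converges to distinct points $x_1,\dots,x_n$. The coefficients converge, and the residuals and power functions converge uniformly. Hence $|\boldsymbol r_{m-1}|\le|\boldsymbol c_m|P_{m-1}$ holds on $\Omega$ for all $m\le n$. If all $\boldsymbol c_m$ are nonzero, we have a run of length $n$. Otherwise the first vanishing coefficient yields a terminating run. Both are excluded.

The smallest eigenvalue of the kernel matrix is at most $\min_{i\ne j}(1-K(x_i^l,x_j^l))$, which tends to zero. The largest is at least one. □

**Remark 2** The weak rule mentioned in [13, §2.2], which accepts a fixed fraction of the supremum, is always defined, and so are the stabilized rules of [12]. For the Gaussian on an interval, Theorem 4 shows that some such modification is necessary for any statement about the scalar algorithm as $m\to\infty$.

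## 5 Conclusion & Perspectives

Each interior step of the VKOGA imposes $d$ linear conditions on a coefficient vector in $\mathbb R^q$. For $q>d$ they can always be met, so no separation, density or distribution property of the centers holds for all native targets. For $q\le d$ they forbid open sets of patterns, and they allow the centers to certify non-membership. For the Gaussian on an interval they exclude all infinite runs of native targets when $q=1$, and all outside a nowhere dense set of targets when $q>1$.

The arguments of Section 3 use division by a linear factor and the finiteness of the boundary. We do not know whether breakdown is generic for the Gaussian when $d\ge2$, or for kernels of finite smoothness. It would also be useful to turn (12) into a practical test, since $\Delta_n$ can be computed from the centers alone.
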